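# Width Changes the Scaling Exponent of Gradient Flow in Non-Quadratic Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws for learning an additive teacher network are known for the quadratic activation and for activations of information exponent above two. In both cases, a feature of strength $\lambda$ is learned in time proportional to $1/\lambda$. We show that the even activations in between, such as the absolute value, obey a different law, whose exponent depends on the width.

We study population gradient flow for a 2-homogeneous student, Gaussian inputs in dimension $d$, and an orthogonal teacher with up to $d/\mathrm{polylog}(d)$ positive coefficients. The student width $m$ ranges from $\exp(\mathrm{polylog}(d))$ to infinity. The squared initial neuron norm $A\le\sqrt d$ must exceed the sum of the teacher coefficients by a polylogarithmic factor. Up to time $d/(A\,\mathrm{polylog}(d))$, we determine when each feature is recovered, including the leading constant.

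For the absolute value and $\lambda_j\propto j^{-\alpha}$, the infinite-width risk exponent is two thirds of the quadratic exponent $(2\alpha-1)/\alpha$. Within the power-law range, a finite network matches this risk at time $t$ exactly when $\log m$ reaches an explicit multiple of $(At)^{1/3}$. Far below that threshold, its exponent is one half of the quadratic one.

## 1 Introduction

A common explanation of neural scaling laws (Kaplan et al., 2020) is that a network acquires many features abruptly, one after another, and that the resulting drops in loss add up to a power law (Michaud et al., 2023). The standard model for this explanation is

$$y=f_*(x)+\text{noise},\qquad f_*(x)=\sum_{j=1}^r\lambda_j\,\phi(\langle\theta_j,x\rangle),\qquad x\sim\mathcal N(0,I_d),\tag{1.1}$$

with orthonormal $\theta_j$ and $\lambda_j\propto j^{-\alpha}$.

Two classes of activations have been solved. Ben Arous et al. (2025) treat the quadratic activation. Ren et al. (2025) treat even activations whose first nonzero Hermite coefficient has degree above two. Both obtain the exponent $(2\alpha-1)/\alpha$ in training time. Anonymous (2026) builds on the quadratic case to analyze a loss-driven adaptive learning rate. That work observes similar curves for the absolute value and ReLU, and leaves general activations open.

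The absolute value has both a quadratic component and higher ones, so it belongs to neither class. Since the two classes agree, one might expect their exponent to be universal.

*Does the quadratic model predict the scaling law of a general activation, and can that law be read off the infinite-width limit?*

In the regime we study, both answers are negative. The quadratic part of feature $j$ is fitted by all neurons together. This fit then removes the force that was aligning them, and leaves a typical neuron with a squared overlap of order $\lambda_j/A$. The rest of the feature must be learned by neurons that started unusually close to $\theta_j$. The width determines how unusual such a neuron can be, and weaker features benefit from rarer neurons.

### 1.1 Our Contributions

All results concern population gradient flow under Assumptions 1 and 2. In particular, the width is at least quasi-polynomial in $d$, and $A\ge\|\lambda\|_1\,\mathrm{polylog}(d)$. For $\alpha\ge1$, this allows the mean-field initialization of Anonymous (2026), enlarged by a polylogarithmic factor.

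- *Exact recovery times.* Theorem 1 gives the recovery time of every feature and the resulting risk curve. It allows nearly $d$ features, any condition number, polynomial time horizons, and infinite width.
- *Two exponents.* Corollary 1 shows that the infinite-width limit has its own scaling exponent. It lies strictly between the quadratic exponent and the exponent of a quasi-polynomially wide network (Table 1).
- *The width needed to reach the limit.* Corollary 2 locates the threshold and computes the full crossover when the fourth Hermite coefficient is nonzero. The mean-field risk is accurate only if the width is exponential in $(At)^{1/3}$.

| Activation | Width | Recovery time | Risk exponent |
|---|---|---|---|
| Quadratic (Ben Arous et al., 2025) | finite | $\propto\lambda_j^{-1}$ | $\frac{2\alpha-1}{\alpha}$ |
| Information exponent $>2$ (Ren et al., 2025) | finite | $\propto\lambda_j^{-1}$ | $\frac{2\alpha-1}{\alpha}$ |
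| Absolute value (this work) | infinite | $\asymp A^{1/2}\lambda_j^{-3/2}$ | $\frac23\cdot\frac{2\alpha-1}{\alpha}$ |
| Absolute value (this work) | $\log^{12}d\le\log m\ll(At)^{1/3}$ | $\asymp A\lambda_j^{-2}/\log m$ | $\frac12\cdot\frac{2\alpha-1}{\alpha}$ |

Table 1: Exponents in training time for $\lambda_j\propto j^{-\alpha}$. Each row holds under the initialization of the corresponding work.

### 1.2 Additional Related Works

**Specialization after a quadratic fit.** The closest rigorous work is Li et al. (2020), who study an absolute-value teacher with bounded condition number. They identify the quadratic stage, the subsequent plateau, and the "lottery" neurons that end it. We borrow their use of sign symmetry. Their algorithm truncates large neurons, and the degree of its polynomial complexity depends on the condition number, so it yields no scaling law.

The blow-up equation behind our search time appears in Ben Arous et al. (2021) and Ren et al. (2025). Zhou et al. (2026) study equal teacher coefficients using a Gaussian closure assumption. They predict that specialization is governed by the first Hermite degree above two and by extreme initial overlaps. Both quantities appear in our theorem. Statistical scaling laws, which do not involve the dynamics, are derived by Girardin et al. (2026) and Nguyen & Barbier (2026).

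**Mean-field limits.** The infinite-width dynamics were introduced in works including Mei et al. (2018) and Chizat & Bach (2018). The exponential growth of rare, well-placed neurons underlies convergence arguments such as that of Wei et al. (2019). Mahankali et al. (2023) and Glasgow et al. (2025) show that polynomial width suffices for certain single-index targets. Like them, we use the dissipative sign of the interaction between neurons. Our results show that for power-law targets, the limit can mispredict the exponent of networks that are even superpolynomially wide.

## 2 Problem Setting

**Notation.** Norms and inner products of functions are taken in $L^2(\mathcal N(0,I_d))$. Limits are as $d\to\infty$, and $a\asymp b$ means that $a/b$ is bounded above and below by positive constants. We write $\mathbb E[Z;S]$ for $\mathbb E[Z\mathbb 1_S]$.

### 2.1 Student-teacher Setting

**Teacher network.** The teacher is (1.1), with $\lambda_1\ge\dots\ge\lambda_r>0$ and $\sum_j\lambda_j^2=1$. Let $c_n$ be the squared coefficient of $\phi$ on the normalized Hermite polynomial of degree $2n$.

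**Assumption 1.** The activation $\phi$ is even, with mean zero and variance one. Moreover, $0<c_1<1$, and $\sum_n n^{1+\nu}c_n<\infty$ for some $\nu\in(0,1]$.

We set
$$\kappa=c_1,\qquad h=1-\kappa,\qquad s=\min\{n\ge2:c_n>0\}.$$
The normalized absolute value has $\kappa=1/(\pi-2)$, $c_2=\kappa/12$, $s=2$ and $c_n\asymp n^{-5/2}$. ReLU, GELU and softplus are covered once their affine parts are removed.

**Student network.** We use the 2-homogeneous student from the experiments of Anonymous (2026):
$$f=\mathbb E_m[\phi_w],\qquad \phi_w(x)=\|w\|^2\phi\big(\langle w/\|w\|,x\rangle\big),\qquad w(0)=\sqrt{A/d}\;g .$$
Here $\mathbb E_m$ averages over $m$ neurons with independent labels $g\sim\mathcal N(0,I_d)$. For $m=\infty$, it is the Gaussian expectation.

**Training objective.** The excess risk is $\mathcal R(t)=\|f_*-f_t\|^2$. Each neuron follows
$$\dot w=\tfrac12\nabla_w\langle\phi_w,f_*-f_t\rangle ,\tag{2.1}$$
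which equals $-\frac m4\nabla_w\mathcal R$ for finite $m$. Our statements hold for every solution of (2.1).

**Assumption 2.** With $\Lambda=\log^3d$,
$$r\le d/\Lambda^2,\qquad \Lambda^9\|\lambda\|_1\le A\le\sqrt d,\qquad \Lambda^4\le\log m\le\infty .$$

The time horizon is $t_{\max}=d/(A\Lambda)$. We have not optimized the powers of $\log d$.

## 3 Main Results

### 3.1 Recovery Times and the Risk Curve

Define
$$S_j(\gamma)=\frac{1}{2s(s-1)c_s\lambda_j}\Big(\frac{A}{\lambda_j\gamma}\Big)^{s-1},\qquad T_j=\min_{0<\gamma\le2\log m}\Big\{S_j(\gamma)+\frac{\gamma}{4h\lambda_j}\Big\}.\tag{3.1}$$
Let $M_j(t)=\mathbb E_m\big[\|w\|^2;\ \langle w,\theta_j\rangle^2\ge\|w\|^2/2\big]$ be the mass aligned with feature $j$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1)$. There is $C=C(\phi,\varepsilon)$ such that, with probability $1-o(1)$, the following statements hold for all $0<t\le t_{\max}$. For $m=\infty$, they hold for all large $d$.*

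1. ***Recovery times.*** *If $t\le(1-\varepsilon)T_j$, then $M_j(t)\le d^{-9}$. If $t\ge(1+\varepsilon)T_j$, then $|M_j(t)-\lambda_j|\le C/t$.*

2. ***Risk curve.***
$$\mathcal R(t)\ge(1-\varepsilon)h\sum_{j:\,t\le(1-\varepsilon)T_j}\lambda_j^2-\frac{CA^2}{d},$$
$$\mathcal R(t)\le(1+\varepsilon)h\sum_{j:\,t\le(1+\varepsilon)T_j}\lambda_j^2+C\sum_j\min\Big(\lambda_j,\frac{\log d}{t}\Big)^2+\frac{CA^2}{d}.$$

The proof is in Appendix A. We make two observations.

- *The quadratic law becomes a lower-order term.* For a power law, the middle term of the upper bound is $O\big((t/\log d)^{-(2\alpha-1)/\alpha}\big)$. The leading term decays more slowly.
- *Search versus growth.* A neuron with $\langle g,\theta_j\rangle^2=\gamma$ needs time $S_j(\gamma)$ to align. Such neurons form a fraction of about $e^{-\gamma/2}$ of the network, so they need a further time $\gamma/(4h\lambda_j)$ to grow. Width $m$ supplies only levels $\gamma$ up to about $2\log m$.

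### 3.2 Scaling Laws and the Critical Width

Let $\lambda_j=j^{-\alpha}/Z$ with $\alpha>1/2$, and let $k(t)=\#\{j:T_j\le t\}$. We say that $t=t(d)\le t_{\max}$ is in the *power-law range* if
$$1\ll k(t)\ll r\qquad\text{and}\qquad k(t)^{1-2\alpha}\gg A^2/d .$$
For example, take $\alpha>1$, $r\asymp d^\beta$ with $0<\beta<1$, and $A=\log^{28}d$. Then the range contains $\log^Cd\le t\le d^c$ for suitable $C,c>0$, at every permitted width.

**Corollary 1.** *Under Assumptions 1 and 2, in the power-law range and with probability $1-o(1)$,*
$$\mathcal R(t)=(1+o(1))\frac{h\,k(t)^{1-2\alpha}}{(2\alpha-1)Z^2}\asymp\Big(\frac{t}{A^{1-1/s}}\Big)^{-\frac{s}{2s-1}\cdot\frac{2\alpha-1}{\alpha}}+\Big(\frac{t\log^{s-1}m}{A^{s-1}}\Big)^{-\frac1s\cdot\frac{2\alpha-1}{\alpha}}.$$
*The last term is absent for $m=\infty$.*

**Corollary 2.** *Suppose also that $s=2$, and that $t$ is in the power-law range for both widths $m$ and $\infty$. If*
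$$\frac{\log m}{\big(h^2At/(4c_2)\big)^{1/3}}\to\zeta\in[0,\infty],$$
*then, in probability,*
$$\frac{\mathcal R_m(t)}{\mathcal R_\infty(t)}\to\begin{cases}1,&\zeta\ge1,\\[2pt] \Big(\dfrac{\sqrt{\zeta^4+8\zeta}-\zeta^2}{2}\Big)^{-(2\alpha-1)/\alpha}>1,&0<\zeta<1,\\[6pt] \infty,&\zeta=0.\end{cases}$$

Both corollaries are proved in Appendix B. They have the following consequences.

- *Slow convergence to the mean-field limit.* At $t=d^c$, a network of width $\exp(\log^{12}d)$ has a risk polynomially larger than the limit. No bound of the form $\mathrm{poly}(d,t)\,m^{-c'}$ on the finite-width error can hold here.
- *Adaptive learning rates.* The rule of Anonymous (2026) multiplies (2.1) by
$$\Big(\epsilon_0+\frac1{\log d}\int_0^t(t'/t)^q\,(\mathcal R+\sigma^2)\,dt'\Big)^{-1/2},$$
where $\sigma^2$ is the noise variance. For fixed $\sigma,\epsilon_0>0$ and $q\ge0$, we have $\mathcal R+\sigma^2\asymp1$. The rule therefore runs (2.1) on a clock of order $\sqrt{t\log d}$ once $t\ge\log d$. For $s=2$, while this clock is in the power-law range, the two exponents become $\frac{2\alpha-1}{3\alpha}$ and $\frac{2\alpha-1}{4\alpha}$. Both are below the value $\frac{2\alpha-1}{2\alpha}$ obtained there for the quadratic activation.

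## 4 Overview of Proof Techniques

**Step 1: A reservoir of ordinary neurons.** Neurons without a large initial overlap satisfy $\langle w,\theta_j\rangle\approx b_j(t)\langle g,\theta_j\rangle$. The quadratic force raises $b_j^2$ to $\lambda_j$ and then switches off. The higher-order force exerted by these neurons has a vanishing integral over the whole horizon.

**Step 2: Search.** A neuron of level $\gamma$ now has squared overlap $p\approx\lambda_j\gamma/A$. It follows $\dot p\approx2sc_s\lambda_jp^s$, which blows up at time $S_j(\gamma)$.

**Step 3: Growth.** Aligned neurons gain mass at rate $2h\lambda_j$ until the feature is fitted. Optimizing over $\gamma$ gives (3.1). Because growth stops at that point, a neuron of level $\gamma$ can gain at most a factor of about $e^{\gamma/2}$. Neurons that pursue two features are too rare to matter with this gain.

**Step 4: Stability.** A direct comparison with the mean-field flow must fail, by Corollary 2. We instead feed the *actual* masses of the rare neurons into a symmetric reference system. This removes their unstable growth from the comparison. The remaining errors are amplified only quasi-polynomially. The reference system depends on the sample, which we handle with a uniform law of large numbers.

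## 5 Conclusion

For wide two-layer networks under Assumptions 1 and 2, we obtained the recovery time of every feature and the resulting scaling law. The exponent depends on the second nonzero Hermite degree of the activation and on the width. Neither the quadratic model nor the infinite-width limit predicts it at quasi-polynomial width.

**Limitations and future directions.** (i) We do not cover $A=1$, where the strongest features can involve a constant fraction of the neurons. (ii) We do not cover polynomial widths, because of the loss in Step 4. (iii) Activations with an odd part, including ReLU with its linear term, break the symmetry we use. (iv) We analyze the population flow and make no claim about sample complexity.

## A Proof of Theorem 1

### A.1 Preliminaries

Fix $\varepsilon\in(0,0.01)$. We prove the theorem with $3\varepsilon$ in place of $\varepsilon$. Constants $C,c$ depend only on $\phi$ and $\varepsilon$. All $o(1)$ terms are uniform over times, features and neurons.

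Write $w_j=\langle w,\theta_j\rangle$, and let $w^\perp$ be the component orthogonal to all $\theta_j$. Put $u=w/\|w\|$ and $p_j=u_j^2$. Define
$$\ell=\log m,\qquad\delta=e^{-\Lambda/30},\qquad\eta(t)=\frac1{\Lambda(1+t)},\qquad\omega(t)=\frac{\log^{3/2}d}{1+t},$$
$$\bar\lambda_j=\lambda_j+\frac Ad,\qquad t_j=\frac{2\log d}{\kappa\lambda_j}.$$
On $[0,t_{\max}]$ we have
$$\eta\ge\frac A{2d},\qquad\int\eta=o(1),\qquad d^C\exp\Big(C\int\omega\Big)=\delta^{-o(1)}.\tag{A.1}$$
Since $A/\lambda_j\ge\Lambda^9$, we also have
$$S_j(\Lambda^4)\ge c\Lambda^5/\lambda_j,\qquad T_j\ge c\Lambda^4/\lambda_j\gg t_j.\tag{A.2}$$
Call $j$ *weak* if $\lambda_j\le1/t_{\max}$, and *strong* otherwise. Weak features have $t_j>t_{\max}$. Strong features have $\bar\lambda_j=(1+o(1))\lambda_j$.

**The kernel.** Let $H(p)=\sum_{n\ge s}c_np^n$, $D=H'$ and $B=pD-H$. Then
$$\langle\phi_w,\phi_{w'}\rangle=\kappa\langle w,w'\rangle^2+\|w\|^2\|w'\|^2H(\langle u,u'\rangle^2).$$
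On $[0,1]$, we have $sc_sp^{s-1}\le D(p)\le Cp^{s-1}$ and $0\le B(p)\le Cp^s$. The function $D-B$ has derivative $(1-p)D'$, so it increases from $0$ to $h$.

Let $J(w):\mathbb R^d\to L^2$ be the derivative of $w\mapsto\phi_w$. Equation (2.1) reads $\dot w=\frac12J(w)^*(f_*-f)$.

**Lemma 1.** *We have $\|J(w)\|\le C\|w\|$ and*
$$\|J(w)-J(w')\|\le C(\|w\|+\|w'\|)^{1-\nu}\|w-w'\|^\nu.$$
*Let $w,\hat w$ be two families of neurons with $\mathbb E[\|w\|^2+\|\hat w\|^2]\le CA$, and put $\mathcal E=\mathbb E\|w-\hat w\|^2$. If $f-\bar f=\mathbb E[\phi_w-\phi_{\hat w}]+\varrho$, then*
$$\|f-\bar f\|\le\|\varrho\|+C\sqrt{A\mathcal E},\qquad\mathbb E\langle J(w)(w-\hat w),\bar f-f\rangle\le\|\varrho\|^2+CA\mathcal E^{1+\nu}.\tag{A.3}$$

*Proof.* The Hermite expansion identifies $\phi_w$ isometrically with $\bigoplus_n\sqrt{c_n}\,\|w\|^2u^{\otimes2n}$. The map $w\mapsto\|w\|^2u^{\otimes2n}$ has first derivative at most $C\sqrt n\|w\|$ and second derivative at most $Cn$. Interpolating between these gives the Hölder factor $Cn^{(1+\nu)/2}$. Summing squares and using Assumption 1 proves the bounds on $J$.

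The first part of (A.3) follows by Cauchy–Schwarz. By Hölder's inequality, $\mathbb E[J(w)(w-\hat w)]=f-\bar f+\varrho'$, where $\|\varrho'\|\le\|\varrho\|+C\sqrt{A\mathcal E^{1+\nu}}$. Finally, $\langle f-\bar f+\varrho',\bar f-f\rangle\le\|\varrho'\|^2/4$. ∎

**The initialization.** Call $g$ *typical* if $\|g\|^2\le2d$ and $|\|g^\perp\|^2/d-1|\le1/\log d$. A typical $g$ belongs to the *core* $\mathcal C$ if $\max_{j\le r}g_j^2\le\Lambda$. Otherwise it is *rare*, with *type* $j(g)=\arg\max_{j\le r}g_j^2$.

With probability $1-o(1)$, the following hold for all distinct $j,l\le r$.

- **(I1)** $\mathbb E_m[\|g\|^2;\text{atypical}]\le\exp(-cd/\log^2d)$.
- **(I2)** $\mathbb P_m(g_j^2>\Lambda)\le\delta^4$, and
$$\mathbb E_m\big[e^{0.3(g_j^2+g_l^2)};g_j^2>\Lambda\big]\le\delta^4,\qquad\mathbb E_m\big[e^{(1/2-\varepsilon)g_j^2};g_j^2>\Lambda\big]\le e^{-\varepsilon\Lambda/2}.$$
- **(I3)** Every neuron has $g_j^2\le2\ell+\Lambda$ and $\min(g_j^2,g_l^2)\le1.1\ell$.
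- **(I4)** Let $\Lambda<\gamma\le\gamma_{\max}:=\min(2\ell-\Lambda,d/2)$. A fraction at least $e^{-\gamma/2}/d$ of the neurons are typical and have $g_j^2\ge\gamma$ and $g_n^2\le\Lambda$ for all $n\le r$, $n\ne j$.

Items (I1)–(I3) follow from Gaussian tail bounds, Markov's inequality and a union bound. The set in (I4) has probability at least $ce^{-\gamma/2}/\sqrt\gamma$, so its expected size is at least $ce^{\Lambda/2}/\sqrt d$. Chernoff's bound at the integer levels $\lceil\gamma\rceil$ then gives (I4). For $m=\infty$, all four items are deterministic.

### A.2 The Reference System

Given a continuous *driver* $Y(t)\in\mathbb R_+^r$, evolve the entire Gaussian core by
$$\dot{\bar w}=V_t(\bar w),\qquad \bar w(0)=\sqrt{A/d}\,g,$$
where
$$V_t(w)=\tfrac12J(w)^*(f_*-\bar f_t),\qquad\bar f_t=\mathbb E[\phi_{\bar w};\mathcal C]+\sum_jY_j\phi_{\theta_j}.$$
We take the solution that is equivariant under sign changes of the $g_j$ and rotations of $g^\perp$. Define
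$$X_j=\mathbb E[\bar w_j^2;\mathcal C],\qquad\Delta_j=\lambda_j-X_j-Y_j,\qquad e_j=(\lambda_j-Y_j)_+,$$
$$b_j(t)=\sqrt{A/d}\,\exp\Big(\kappa\int_0^t\Delta_j\Big).$$
For a unit vector $v$, let $\psi_v(w)=\|w\|^2H(\langle u,v\rangle^2)$. Put $Q(w)=\mathbb E[\|\bar w\|^2\psi_{\bar u}(w);\mathcal C]\ge0$. By symmetry, $V_t$ is half the gradient of
$$\kappa\sum_j\Delta_jw_j^2-\kappa X_0\|w^\perp\|^2+\sum_j(\lambda_j-Y_j)\psi_{\theta_j}(w)-Q(w),\tag{A.4}$$
where $X_0=\mathbb E[\|\bar w^\perp\|^2;\mathcal C]/(d-r)$.

With $\rho=\langle u,v\rangle$ and $K(\rho)=H(\rho^2)$, direct differentiation gives
$$\tfrac12\nabla\psi_v=D(\rho^2)\langle w,v\rangle v-B(\rho^2)w,$$
$$\nabla^2\psi_v=(2K-\rho K')I+K''(v-\rho u)(v-\rho u)^\top+K'(uv^\top+vu^\top-\rho uu^\top).$$
Hence, for every unit vector $z$,
$$|z^\top\nabla^2\psi_v\,z|\le C\rho^{2s-2}\big(\rho^2+\langle z,v\rangle^2\big)+\frac{C\,\mathbb 1\{|\rho|>3/4\}}{1-|\rho|}.\tag{A.5}$$

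The last term becomes negligible after averaging over the core. Take $v=\bar u$ with $\sum_j\bar p_j\le1/16$, and let $\xi$ be the cosine of the angle between $u^\perp$ and $\bar u^\perp$. If $|\rho|>3/4$, then $|\xi|\ge1/2$ and $\|u^\perp\|\|\bar u^\perp\|\ge1/2$, so $1-|\rho|\ge(1-|\xi|)/2$. The density of $\xi$ is proportional to $(1-\xi^2)^{(d-r-3)/2}$. The last term of (A.5) therefore has mean at most $e^{-cd}$.

The derivative of the force in $\bar w$ has the same integrable singularity. Picard iteration thus gives a unique equivariant solution while $\sum_j\bar p_j<1/16$ and the core norms stay bounded above and below.

A driver on $[0,t']$, with $t'\le t_{\max}$, is *admissible* if each $Y_j$ is $d$-Lipschitz and the following hold for all $j$:

- **(H1)** $Y_j\le\lambda_j+1/d$.
- **(H2)** $1/d\le b_j^2\le2\bar\lambda_j$ and $\bar\lambda_j(b_j^2/A)^{s-1}\le\Lambda^{-s}\eta$.
- **(H3)** $\Delta_j\le\omega$.

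**Lemma 2.** *For an admissible driver, the following hold.*

*(a) On the core, $\bar w_j=(1+o(1))b_jg_j$ and $\|\bar w\|^2=(1+o(1))A$. Moreover,*
$$X_j=(1+o(1))b_j^2\le(1+o(1))\bar\lambda_j,\qquad\dot X_j=2(\kappa\Delta_j+O(\eta))X_j,$$
*and we have $Q(\theta_j)\le C\eta$ and $\|\bar f\|\le C$.*

*(b) For every $w\neq0$, with $\Xi=\sum_le_lB(p_l)\ge0$,*
$$V(w)_j=\big[\kappa\Delta_j+e_jD(p_j)-\Xi+O(\eta)\big]w_j,\qquad V(w)^\perp=\big[-\Xi+O(\eta)\big]w^\perp .$$

*(c) If $\bar w$ is a core neuron and $\|w-\bar w\|\le1/d$, then*
$$\langle w-\bar w,V(w)-V(\bar w)\rangle\le2\omega\|w-\bar w\|^2.$$

*Proof.* Work up to the first time that $\bar p_j\le2\Lambda b_j^2/A$ or $A/2\le\|\bar w\|^2\le2A$ fails on the core. By (H2) and Assumption 2,
$$\sum_j\Lambda b_j^2/A=o(1).\tag{A.6}$$
The signs of the $\bar u_j$ are independent, and the direction of $\bar u^\perp$ is uniform. Khintchine's inequality therefore gives, for every unit vector $z$,
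$$\mathbb E[\langle z,\bar u\rangle^{2s};\mathcal C]\le C\Big(\frac{\Lambda\max_jb_j^2}{A}+\frac1d\Big)^s.$$
By (A.5), Hölder's inequality and (H2), the map $\nabla Q$ is $C\eta$-Lipschitz.

By symmetry, $\partial_jQ$ vanishes at $w_j=0$. Likewise, $(\nabla Q)^\perp$ is parallel to $w^\perp$ and vanishes at $w^\perp=0$. Hence $\partial_jQ=O(\eta)w_j$, $(\nabla Q)^\perp=O(\eta)w^\perp$ and $Q(\theta_j)\le C\eta$. Also $X_0\le C\eta$, and replacing $\lambda_j-Y_j$ by $e_j$ changes the rates by $O(1/d)$. This proves (b).

If $p_j\le C\Lambda b_j^2/A$ for all $j$, then (H2) gives $\max_j\bar\lambda_jp_j^{s-1}\le C\eta$. On the core, the rates in (b) are therefore $\kappa\Delta_j+O(\eta)$ and $O(\eta)$. Integrating with (A.1) and (A.6) gives the estimates for $\bar w$ and $X_j$. They are strictly stronger than the stopping conditions, so those conditions never fail.

The bound $b_j^2\le(1+o(1))\bar\lambda_j$ holds because $b_j$ decreases whenever $X_j>\lambda_j$. Since $\kappa q+H(q)\le q$ on $[0,1]$, we have $\|\bar f\|^2\le\sum_j(X_j+Y_j)^2+dX_0^2\le C$.

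In (c), the whole segment satisfies $p_j\le C\Lambda b_j^2/A$, because $b_j^2\ge1/d$. By (A.5), the third term of (A.4) has Hessian $O(\eta)$ there. Together with (H3), this gives (c). ∎

**Lemma 3.** *With probability $1-o(1)$,*
$$\|(\mathbb E_m-\mathbb E)[\phi_{\bar w};\mathcal C]\|\le\delta^2$$
*simultaneously for all admissible drivers and all times in their domains.*

*Proof.* Consider two admissible drivers with $\sup_t\|Y-Y'\|_1\le\delta^5$, and let $\mathcal E'=\mathbb E[\|\bar w-\bar w'\|^2;\mathcal C]$. While corresponding neurons are within $1/d$, Lemma 2(c) and (A.3) give
$$\dot{\mathcal E}'\le4\omega\mathcal E'+\delta^{10}+CA(\mathcal E')^{1+\nu},\qquad\mathcal E'(0)=0.$$
By (A.1), $\mathcal E'\le\delta^9$, and so $\|\bar f-\bar f'\|\le\delta^4$. Applying Lemma 2(c) to each neuron then gives $\sup_{\mathcal C}\|\bar w-\bar w'\|\le\delta^3$. In particular, the distance $1/d$ is never reached.

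Extend each driver as a constant after its final time. Since drivers are bounded and $d$-Lipschitz, the pairs (driver, final time) split into at most $\exp(d^C\delta^{-5})$ classes of diameter $\delta^5$. Choose an admissible representative in each class that has one.

For a fixed representative, $\|\phi_{\bar w}\|\le2A$. By the bounded-differences inequality, its sampling error at the final time exceeds $\delta^2/2$ with probability at most $\exp(-cm\delta^4/A^2)$. Since $m\ge\exp(\Lambda^4)$, a union bound covers all representatives. The stability estimate above and $\|\dot{\bar w}\|\le C\sqrt A$ extend the bound to each class. ∎

### A.3 Coupling and Single-Neuron Bounds

From now on, assume (I1)–(I4) and the event of Lemma 3. Drive the reference system by the actual masses
$$Y_j(t)=\mathbb E_m[w_j^2;\ \text{rare of type }j].$$
Set $\hat w=\bar w$ for a core neuron, and $\hat w=w_j\theta_j$ for a rare neuron of type $j$. Let
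$$\mathcal E=\mathbb E_m[\|w-\hat w\|^2;\text{typical}].$$
Let $t_*\le t_{\max}$ be the largest time up to which (H1)–(H3) hold together with

- **(H4)** $\mathcal E\le\delta^2$ and $\|f-\bar f\|\le\delta$.

All estimates below are for $t\le t_*$. On this interval, $\|\dot w\|\le C\|w\|$, and the typical neurons have total mass at most $CA$. Hence $Y$ is $d$-Lipschitz and admissible. By (I1), the atypical neurons have total mass at most $\exp(Ct_{\max}-cd/\log^2d)\le\delta^2$. Therefore
$$f-\bar f=\mathbb E_m[\phi_w-\phi_{\hat w};\text{typical}]+\varrho,\qquad\|\varrho\|\le2\delta^2,\tag{A.7}$$
and every neuron satisfies
$$\dot w=V(w)+O(\delta\|w\|).\tag{A.8}$$
By (I2), $\mathcal E(0)\le\delta^3$ and $Y_j(0)\le\delta^3$. Thus (H1)–(H4) hold strictly at time zero.

**Lemma 4.** *Consider a typical neuron and a feature $j$, and put $\gamma=g_j^2$.*

*(a) If $\gamma\le\Lambda$, then $p_j\le2\Lambda b_j^2/A$.*

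*(b) At each time $t$, either $p_j\le d^4\delta^{3/2}$ or $w_j^2\le d^3e^{G}$. Here $G=0$ if $\gamma\le\Lambda$ or $j$ is weak. Otherwise,*
$$G=2h\int_0^te_j(t')\,\mathbb 1\{t'\ge(1-\varepsilon)S_j(\gamma)\}\,dt'.$$

*Proof.* Put $\chi=\Xi+\frac d{dt}\log\|w\|$. By Lemma 2(b) and (A.8),
$$\dot u_j=[\kappa\Delta_j+e_jD(p_j)-\chi+O(\eta)]u_j+O(\delta),\qquad\dot u^\perp=[-\chi+O(\eta)]u^\perp+O(\delta).$$

*The common factor.* Let $N(t',t)=\exp(-\int_{t'}^t\chi)$. The quantity $\Theta=\|u^\perp\|^2+\sum_lp_l/b_l^2$ lies in $[c,d]$. Since $e_lD(p_l)\ge0$, it satisfies $\frac d{dt}\log\Theta\ge-2\chi-C\eta$. Hence $N(t',t)\le C\sqrt d$. Variation of constants for $u^\perp$, together with $\|u^\perp\|\le1$, then gives
$$N(0,t)\,\|u^\perp(0)\|\le1+o(1).$$

*The overlap.* Let $I(t',t)=\int_{t'}^te_jD(p_j)$. Variation of constants for $u_j$ gives
$$|u_j(t)|\le e^{I(t',t)}\Big[(1+o(1))\frac{b_j(t)}{b_j(t')}N(t',t)\,|u_j(t')|+d^3\delta\Big].\tag{A.9}$$
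Take $t'=0$ and use $|u_j(0)|/\|u^\perp(0)\|=|g_j|/\|g^\perp\|$. This yields
$$p_j(t)\le(1+o(1))\,\frac{b_j^2(t)\max(\gamma,\Lambda)}{A}\,e^{2I(0,t)}.\tag{A.10}$$
If $\gamma\le\Lambda$, then (H2) and a continuity argument give $I(0,t)=o(1)$, which proves (a). If $j$ is weak, then $I(0,t)\le C\lambda_jt_{\max}\le C$.

Now let $j$ be strong and $\gamma>\Lambda$. By (A.10), $p_j\le P:=P_0e^{2I(0,t)}$, where $P_0=(1+o(1))\lambda_j\gamma/A$. While $P\le1$, we have $\dot P\le2\lambda_jPD(P)$. Since $D(p)\sim sc_sp^{s-1}$ as $p\to0$, the time needed to reach $1$ is at least
$$\int_{\min(P_0,1)}^1\frac{dp}{2\lambda_jpD(p)}\ge(1-\varepsilon)S_j(\gamma)-\frac C{\lambda_j}.$$
Also $P_0\ge1/d$, and $I$ grows at rate at most $C\lambda_j$. Hence $e^{2I(0,t)}\le Cd$ for $t\le(1-\varepsilon)S_j(\gamma)$.

*The two alternatives.* Suppose that $|u_j(t')|\le\delta^{3/4}$ for some $t'\le t$. Then (A.9) and a continuity argument give $|u_j(t)|\le d^2\delta^{3/4}$, which is the first alternative.

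Otherwise, the error in (A.8) changes the growth rate of $w_j$ by only $O(\delta^{1/4})$. Since $\Xi\ge e_jB(p_j)$,
$$w_j^2(t)\le2b_j^2(t)\,g_j^2\exp\Big(2\int_0^te_j\,(D-B)(p_j)\Big).$$
Recall that $g_j^2\le2d$. If $\gamma\le\Lambda$ or $j$ is weak, the exponent is at most $2I(0,t)\le C$. In the remaining case, bound $D-B$ by $D$ before time $(1-\varepsilon)S_j(\gamma)$, and by $h$ afterwards. ∎

### A.4 Recovery of a Feature

In this subsection we fix $j$ and drop it from $\lambda_j,X_j,Y_j,\Delta_j,b_j$ and $e_j$. For strong $j$, let $\tau_j$ and $\tau_j'$ be the first times at which $Y$ reaches $\lambda/\log d$ and $h\lambda/2$, respectively. A time not reached by $t_*$ is set to $\infty$.

**Lemma 5.** *The following hold.*

*(a) We have $Y\le\lambda+1/(2d)$. For $t\ge t_j$, we have $\Delta\le C\eta$.*

*(b) For $t\le(1-2\varepsilon)T_j$, we have $Y\le d^{-10}$.*

*(c) If $j$ is strong and $\Lambda<\gamma\le\gamma_{\max}$, then*
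$$\min(\tau_j,t_*)\le(1+\varepsilon)\Big(S_j(\gamma)+\frac{\gamma}{4h\lambda}\Big).$$

*(d) If $j$ is strong and $\tau_j\le t_*$, then $\min(\tau_j',t_*)\le\tau_j+C\log d/\lambda$ and $\int_{\tau_j}^{t_*}e\le C\log d$. For $t\ge\tau_j'$,*
$$b^2\asymp\frac1{\lambda^{-1}+t-\tau_j'},\qquad|\lambda-Y|\le\frac C{\lambda^{-1}+t-\tau_j'}.$$

*Proof.* **(a)** We have $\dot Y=\mathbb E_m[\langle J(w)\hat w,f_*-f\rangle;\text{type }j]$ and $J(\hat w)\hat w=2w_j^2\phi_{\theta_j}$. Lemma 1 and (H4) give
$$\dot Y=2Y\big(\lambda-Y-\kappa X-Q(\theta_j)\big)+O(d^{-20}).\tag{A.11}$$
The right side is negative at $Y=\lambda+1/(2d)$, which proves the first claim.

Note that $\lambda-Y-\kappa X=\kappa\Delta+h(\lambda-Y)$. By Lemma 2(a), the sum $\Gamma=X+Y$ satisfies $\dot\Gamma\ge2\kappa\Gamma(\lambda-\Gamma)-C\eta\Gamma$. For $z=1/\Gamma-1/\lambda$, this reads $\dot z\le-2\kappa\lambda z+C\eta(z+1/\lambda)$. Therefore
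$$z(t)\le C\big(de^{-2\kappa\lambda t}+\lambda^{-1}e^{-\kappa\lambda t}+\lambda^{-2}\eta(t)\big).$$
When $\Delta>0$, we have $\Delta\le\lambda^2z$. This proves the second claim.

**(b)** A neuron of type $j$ has $\gamma=g_j^2\le2\ell+\Lambda$, by (I3). Hence $T_j\le(1+o(1))S_j(\gamma)+\gamma/(4h\lambda)$. For $t\le(1-2\varepsilon)T_j$, Lemma 4(b) therefore holds with $G\le(1/2-\varepsilon)\gamma$. By (I2),
$$Y\le d^3e^{-\varepsilon\Lambda/2}+CAd^4\delta^{3/2}\le d^{-10}.$$

**(c)** Take a neuron from (I4). By Lemma 4(a), (A.6) and (H2),
$$\sum_{l\ne j}p_l=o(1),\qquad\sum_{l\ne j}e_lB(p_l)\le C\eta.$$
Let $q=w_j^2/(b^2\|w^\perp\|^2)$, so that $q(0)\ge(1-o(1))\gamma/A$. Whenever $d^{-2}\le q\le d^2$, the error in (A.8) is negligible and
$$\tfrac d{dt}\log q=2eD(p_j)+O(\eta).$$
Thus $\min(q,d^2)$ never falls below $1-o(1)$ times an earlier value. In particular, $p_j\ge d^{-4}$ throughout.

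For $t_j\le t\le\min(\tau_j,t_*)$, part (a) and Lemma 2(a) give $b^2=(1+o(1))\lambda$ and $e=(1-o(1))\lambda$. Hence $p_j=(1+o(1))\lambda q/(1+\lambda q)$. After $t_j$, the quantity $\lambda q$ reaches $\log d$ within time
$$(1+o(1))\int_{(1-o(1))\lambda\gamma/A}^{2\log d}\frac{(1+v)^{s-1}}{2sc_s\lambda v^s}\,dv\le\Big(1+\frac\varepsilon2\Big)S_j(\gamma)+\frac{C\log d}\lambda.$$
The integral is read as zero if its range is empty. From then until $\min(\tau_j,t_*)$, we have $p_j=1-o(1)$.

At all times,
$$\tfrac d{dt}\log(w_j^2/b^2)=2e\,(D-B)(p_j)+O(\eta).$$
The main term is nonnegative, and it equals $(1-o(1))2h\lambda$ once $p_j=1-o(1)$. By (I4), after a further time $t'$ we have
$$Y\ge\frac{\lambda}{d}\exp\big(-\gamma/2+(1-o(1))2h\lambda t'\big).$$
This forces $t'\le(1+o(1))(\gamma/2+\log d)/(2h\lambda)$. Since $\gamma>\Lambda\gg\log d$, adding the three times proves (c).

**(d)** By (b) and (A.2), $\tau_j\ge t_j$, so $\eta=o(\lambda)$ after $\tau_j$. Equation (A.11) gives $\frac d{dt}\log Y\ge h\lambda/2$ while $\lambda/\log d\le Y\le h\lambda/2$. This bounds $\tau_j'$ and shows that $Y\asymp\lambda$ afterwards. By (a), $b^2(\tau_j')\asymp\lambda$.

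For $t\ge\tau_j'$, put $\Omega=Y^\kappa/b^2$. Then $\frac d{dt}\log\Omega=2\kappa hX+O(\eta)$, that is,
$$\dot\Omega=(2\kappa h+o(1))Y^\kappa+O(\eta)\Omega .$$
Thus $\Omega\asymp\lambda^\kappa(\lambda^{-1}+t-\tau_j')$, which is the estimate for $b^2$.

Next, $\frac d{dt}(\lambda-Y)=-2Y(\lambda-Y)+O(\lambda(b^2+\eta))$. Variation of constants gives the bound on $|\lambda-Y|$. Integrating that bound, and using $e\le\lambda$ before $\tau_j'$, gives $\int_{\tau_j}^{t_*}e\le C\log d$. ∎

### A.5 Closing the Argument

We show that (H1)–(H4) hold strictly at $t_*$. By continuity, this implies $t_*=t_{\max}$.

**(H1) and (H3).** These follow from Lemma 5(a), together with $\Delta_j\le\lambda_j\le C\log d/(1+t)$ for $t\le t_j$.

**(H2).** The upper bound on $b_j^2$ is in Lemma 2(a). For weak $j$, we have $|\Delta_j|\le C/t_{\max}$. Hence $b_j^2\asymp A/d$, and the other two inequalities follow.

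For strong $j$, before $\tau_j'$ the quantity $b_j$ increases whenever $b_j^2<\lambda_j/3$. Hence $b_j^2\ge A/d$ until $\tau_j'$. Afterwards, $b_j^2\ge c/t_{\max}\gg1/d$.

For the last inequality, apply Lemma 5(c,d) with $\gamma=\Lambda^4$. By (A.2), $\min(\tau_j',t_*)\le2S_j(\Lambda^4)$. For $t\le4S_j(\Lambda^4)$,
$$\bar\lambda_j(b_j^2/A)^{s-1}\le\frac{C\Lambda^{-4(s-1)}}{S_j(\Lambda^4)}\le\frac{C\Lambda^{-s-2}}{1+t}.$$
For larger $t$, Lemma 5(d) gives $b_j^2\le C/t$, and the same bound follows from $A\ge\Lambda^9$. In both cases the bound is $o(\Lambda^{-s}\eta)$.

**(H4).** Consider a rare neuron of type $j$ and a feature $l\ne j$, and put $\gamma=g_l^2$. We claim that Lemma 4(b), applied to $l$, holds with $G\le0.6\gamma$.

This is immediate if $\gamma\le\Lambda$ or $l$ is weak. If $\gamma\ge d/3$, it follows from $G\le2t_{\max}$. In the remaining case, (I3) gives $1.1\gamma\le\gamma_{\max}$. Lemma 5(c) at level $1.1\gamma$ yields
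$$\min(\tau_l,t_*)\le(1-\varepsilon)S_l(\gamma)+\frac{1.15\gamma}{4h\lambda_l}.$$
By Lemma 5(d), $G\le0.575\gamma+C\log d\le0.6\gamma$, as claimed.

Since $g_l^2\le g_j^2$, the claim gives
$$p_lw_l^2\le d^3e^{0.3(g_j^2+g_l^2)}+d^8\delta^3\|w\|^2.$$
Averaging with (I2),
$$\mathbb E_m\Big[\sum_{l\ne j(g)}p_lw_l^2;\ \text{rare}\Big]\le d^C\delta^3.\tag{A.12}$$

We now differentiate $\mathcal E$. For a rare neuron of type $j$, the vector $w-\hat w$ is orthogonal to $\dot{\hat w}$. Lemma 2(b) and (H3) give
$$\langle w-\hat w,V(w)\rangle\le2\omega\|w-\hat w\|^2+C\sum_{l\ne j}p_lw_l^2 .$$
For a core neuron, Lemma 2(c), (A.8) and (A.1) give $\|w-\bar w\|\le\sqrt\delta$ by continuity. Lemma 2(c) therefore applies throughout.

The remaining part of $\dot{\mathcal E}$ is $\mathbb E_m[\langle J(w)(w-\hat w),\bar f-f\rangle;\text{typical}]$, which is bounded by (A.3) and (A.7). Combining these estimates with (A.12),
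$$\dot{\mathcal E}\le4\omega\mathcal E+d^C\big(\delta^3+\delta^{2+2\nu}\big).$$
By (A.1), $\mathcal E\le\delta^{2+\nu/2}$. Then (A.3) gives $\|f-\bar f\|\le\delta/2$. Hence $t_*=t_{\max}$.

### A.6 Recovery Times and Risk

Let $\gamma_j^*$ minimize the expression in (3.1) without the constraint $\gamma\le2\ell$. Suppose that $T_j\le t_{\max}$. Then $j$ is strong, and $\gamma=\min(\gamma_j^*,2\ell-\Lambda)$ lies in $(\Lambda,\gamma_{\max}]$. This level attains $T_j$ up to a factor $1+o(1)$. Lemma 5(c,d) gives $\min(\tau_j',t_{\max})\le(1+2\varepsilon)T_j$, and hence
$$X_j+|\lambda_j-Y_j|\le C/t\qquad\text{for }(1+3\varepsilon)T_j\le t\le t_{\max}.\tag{A.13}$$
No core neuron has $p_j\ge1/2$, so $|M_j-Y_j|\le C\mathcal E+\delta^2$. Together with Lemma 5(b), this proves part 1.

For part 2, put $\mathcal H_j=\kappa\Delta_j^2+h(\lambda_j-Y_j)^2$. By Khintchine's inequality, the components of $\mathbb E[\phi_{\bar w};\mathcal C]$ of degree above two have squared norm at most
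$$CA^2\Big(\frac{\Lambda^2}{A^2}\sum_jb_j^4+\frac1d\Big)^2=o\Big(\sum_jb_j^4\Big)+O(A^2/d^2).$$
Also $b_j^4\le CX_j^2\le C\mathcal H_j$. Splitting $f_*-\bar f$ into its quadratic and higher components gives
$$\mathcal R=(1+o(1))\sum_j\mathcal H_j+O(A^2/d).$$
The lower bound now follows from Lemma 5(b). For the upper bound, we use three estimates.

- If $t\le t_j$, then $\mathcal H_j\le C\bar\lambda_j^2$ and $\lambda_j\le C\log d/t$.
- If $t\ge t_j$, then $\mathcal H_j\le(h+o(1))\lambda_j^2$. This holds at $t_j$ by Lemmas 2(a) and 5(a,b). It persists because Lemma 2(a) and (A.11) give
$$\dot{\mathcal H}_j=-4\kappa^2\Delta_j^2X_j-4Y_j\big(\kappa\Delta_j+h(\lambda_j-Y_j)\big)^2+O(\eta\lambda_j^2).$$
- If $t\ge(1+3\varepsilon)T_j$, then (A.13) and (A.2) give $\mathcal H_j\le C/t^2\le C\min(\lambda_j,\log d/t)^2$.

Summing over $j$ completes the proof of Theorem 1. ∎

## B Proofs of the Corollaries

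**Corollary 1.** Regard $T_j$ as a function $T(\lambda_j)$. For $a\ge1$, definition (3.1) gives
$$a^{-s}T(\lambda)\le T(a\lambda)\le a^{-1}T(\lambda).$$
In the power-law range, multiplying $t$ by $1\pm\varepsilon$ therefore multiplies $k(t)$ by $1+O(\varepsilon)$.

By (A.2), $\lambda_{k(t)}\gg\log d/t$. Hence the middle term of the upper bound in Theorem 1 is $o(k^{1-2\alpha})$. Summing the tail $\sum_{j>k}\lambda_j^2$ and letting $\varepsilon\to0$ proves the equality in the corollary.

The unconstrained minimizer in (3.1) satisfies
$$(\gamma^*)^s=\frac{2h}{sc_s}\Big(\frac A\lambda\Big)^{s-1}.$$
Considering the cases $\gamma^*\le2\ell$ and $\gamma^*>2\ell$ gives
$$T(\lambda)\asymp\max\Big\{A^{1-1/s}\lambda^{-(2-1/s)},\ (A/\ell)^{s-1}\lambda^{-s}\Big\}.$$
Solving $T(\lambda_k)\asymp t$ for $k$ yields the two terms. ∎

**Corollary 2.** Let $s=2$, and let $\lambda_*$ solve $T(\lambda_*)=t$ for $m=\infty$. At the minimizer, both terms of (3.1) equal $t/2$, and
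$$\gamma^*/2=\big(h^2At/(4c_2)\big)^{1/3}.$$
Write $2\ell=\zeta_d\gamma^*$, so that $\zeta_d\to\zeta$.

If $\zeta_d\ge1$, the constraint is inactive at $\lambda_*$, and both networks have the same $k(t)$. If $\zeta_d<1$, let $v$ be the positive root of
$$v^2/\zeta_d+\zeta_dv=2.$$
Then $v\ge\zeta_d^2$, so the constraint is active at $\lambda=\lambda_*/v$. The finite-width recovery time at that strength is $\frac t2(v^2/\zeta_d+\zeta_dv)=t$. Thus $k_m(t)/k_\infty(t)=(1+o(1))v^{1/\alpha}$, and Corollary 1 gives the stated limits. ∎
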